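# Memorizing Long-tail Data Can Hurt Composition: A Sharp Threshold in Feature Co-occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ma and Ge showed that a linear model that memorizes noisy data predicts well on new combinations of long-tail features, provided the features appear independently. We determine how much of this independence is needed. We keep their feature frequencies, random signs and label model, and let any two features appear together up to $\kappa$ times as often as independent ones would. For $n$ samples and power-law exponent $\alpha>1$, there is a threshold at $\kappa_*=n^{1-1/\alpha}$, sharp up to logarithmic factors. Below it, memorization attains the optimal test loss and supports composition. Above it, we construct distributions on which every minimizer of the training loss amplifies label noise by $\exp(\tilde\Omega(\kappa/\kappa_*))$, up to $\exp(\tilde\Omega(n^{1/(2\alpha)}))$. On the same data, weight decay remains nearly optimal.

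## 1 Introduction

Whether a model should fit its rarest training examples is a basic question about generalization. Work on benign overfitting explains when doing so is harmless (Bartlett et al., 2020). Other results show that it can be necessary (Feldman, 2020; Cheng et al., 2022).

Zhou et al. (2025) identified a further benefit, *composition*. In their model, each input is a sparse combination of features with random signs and power-law frequencies. The minimum-norm least squares solution learns even a feature seen once, up to the noise level. It can therefore predict on combinations of rare features that never occurred in training.

Their features are independent, so two rare features seldom share an example. In real data, rare words and objects tend to come in groups. The estimate of one rare feature then depends on estimates of others, and label noise can pass between examples. Zhou et al. mention correlated long-tail features as a setting where memorization may hurt. In this paper we find the amount of co-occurrence at which this starts to happen, and show that the damage can be exponential.

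### 1.1 Our results

Let feature $j$ have frequency $p_j\asymp j^{-\alpha}$, and let the label noise have variance $\sigma^2\le1$. We replace independence by the condition that features $j\ne l$ appear together with probability at most $\kappa p_jp_l$. Thus $\ln\kappa$ bounds their pointwise mutual information. Signs stay independent, so the covariance matrix does not change.

**Theorem 1 (Informal).** *Let $\alpha>1$ and $\kappa_*=n^{1-1/\alpha}$.*

1. *If $\kappa\le\kappa_*/\mathrm{polylog}(n)$, the minimum-norm solution has test loss $O(1/\kappa_*)$ and learns almost every observed feature up to the noise level.*
2. *If $\kappa_*\,\mathrm{polylog}(n)\le\kappa\le\kappa_*n^{1/(2\alpha)}$, there is a distribution on which every minimizer of the training loss has test loss at least $\sigma^2\exp(\tilde\Omega(\kappa/\kappa_*))$.*

Both statements hold with probability $0.99$. The bad distribution is within total variation distance $\tilde O(1/\kappa_*)$ of the independent one. If features are only required to be uncorrelated, we show that the worst-case amplification is $\exp(\tilde\Theta(n^{1/\alpha}))$.

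The difficulty is to make an ill-conditioned matrix arise from i.i.d. sampling. Consider a chain of equations, each of which multiplies the error in the previous one. A missing equation breaks the chain, and a second copy with fresh signs can reset the error. Both happen at a constant rate. We use a wide band of equations that carries the surplus and deficit of samples along its length, and analyze it through its minors.

### 1.2 Related Works

**Sparse long-tail features.** The closest work is Zhou et al. (2025), who prove test loss $\tilde O(n^{1/\alpha-1})$ for $\alpha>1$ without noise and for $\alpha>2$ with noise. Our upper bound uses their elimination of the tail coordinates. Sous and Winer (2026) derive the same exponent in a sparse random-feature model. Both works assume independent activations.

**Least squares with dependent features.** Cheng et al. (2024) observe that dependence can make overfitting catastrophic. Huang et al. (2026) locate variance peaks using matchings in the zero pattern of a Gaussian design. Their patterns have components of bounded diameter, whereas ours has growing diameter. We know of no earlier stretched-exponential lower bound for i.i.d. ternary inputs with independent signs. Our ridge bound is a standard effective-dimension argument (Hsu et al., 2014), included for comparison.

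**Ill-conditioned matrices.** Exponentially small singular values are classical for banded Toeplitz matrices with nonzero winding number (Reichel and Trefethen, 1992) and for random triangular matrices (Viswanath and Trefethen, 1998). These motivate our construction. We borrow the distance-to-subspace method for determinants from Tao and Vu (2006). Gaussian elimination on rows sorted by a random starting position appears in Dietzfelbinger and Walzer (2019).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_0$ for the number of nonzero entries of $x$, and $X^\dagger$ for the pseudoinverse. "With high probability" (w.h.p.) means with probability $1-o(1)$. Tildes hide powers of $\ln n$.

**Target Model.** We observe $n$ i.i.d. pairs $(x_i,y_i)$, where $y_i=\langle\beta^*,x_i\rangle+\xi_i$ and $\|\beta^*\|_\infty\le1$. The noise $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of the inputs, and $\sigma\le1$. The inputs are the rows of $X$.

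**Data.** Let $p_j=\min\{1,sj^{-\alpha}/Z_\alpha\}$, where $Z_\alpha=\sum_{j\le d}j^{-\alpha}$, and let $\Sigma=\mathrm{diag}(p_1,\dots,p_d)$. The class $\mathfrak D(\kappa)$ consists of the distributions on $\{0,\pm1\}^d$ satisfying:

- **(D1)** $\mathbb P(x_j=1)=\mathbb P(x_j=-1)=p_j/2$.
- **(D2)** Given the support of $x$, its signs are independent and uniform.
- **(D3)** $\mathbb P(\|x\|_0>S)\le d^{-3}$, where $S=C_0\ln^2n$.
- **(D4)** $\mathbb P(x_j\ne0,\ x_l\ne0)\le\kappa p_jp_l$ for all $j\ne l$.

The independent model belongs to $\mathfrak D(1)$. The larger class $\mathfrak U$ of *uncorrelated* distributions requires only (D1), (D3) and $\mathbb E[xx^\top]=\Sigma$.

**Choice of parameters.** We fix $\alpha>1$ and $s>0$, assume $n\le d\le n^{O(1)}$, and take $n$ sufficiently large. Set
$$K=n^{1/\alpha},\qquad \kappa_*=n/K,\qquad \lambda=C_1\ln^3n.$$
Here $C_0$ and then $C_1$ are sufficiently large constants. Let $N_j$ be the number of training examples containing feature $j$, and let $\mathcal F=\{j:N_j\ge1\}$.

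**Claim 1.** *Under (D1), $\sum_j\min\{1,np_j\}=O(K)$, $\mathbb E|\mathcal F|=O(K)$ and $\mathbb E\sum_{j\notin\mathcal F}p_j=\Theta(1/\kappa_*)$. With probability $0.999$, $|\mathcal F|=\Theta(K)$.*

**Algorithm and loss.** The training loss is $\widehat R(\beta)=\|X\beta-y\|^2/n$. Its minimum-norm minimizer is $\hat\beta=X^\dagger y$. Weight decay gives $\hat\beta_\lambda=(X^\top X+\lambda I)^{-1}X^\top y$.

**Performance Measurements.** Write $\Delta=\beta-\beta^*$. The test loss is $R(\beta)=\sum_jp_j\Delta_j^2$. To test the composition of a feature set $\widetilde{\mathcal F}$, overwrite those coordinates of a test input by fresh random signs. This gives the out-of-distribution (OOD) loss
$$R_{\widetilde{\mathcal F}}(\beta)=\sum_{j\notin\widetilde{\mathcal F}}p_j\Delta_j^2+\sum_{j\in\widetilde{\mathcal F}}\Delta_j^2.$$
By Claim 1, unseen features force every estimator to have expected test loss $\Omega(1/\kappa_*)$ when $\beta^*$ is a random sign vector.

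## 3 Co-occurrence decides whether memorization helps

### 3.1 Above the threshold

Our main result applies to every way of fitting the data, whatever its implicit bias.

**Theorem 2 (Lower bound).** *Let $\kappa_*\ln^3n\le\kappa\le\kappa_*\sqrt K$ and $L=\kappa/(\kappa_*\ln^2n)$. There is a distribution in $\mathfrak D(\kappa)$ such that, for every $\beta^*$ and $\sigma>0$, the following hold w.h.p.*

1. *Every $\beta$ with $\widehat R(\beta)\le\min\widehat R+\sigma^2/\kappa$ has $R(\beta)\ge\sigma^2e^L$.*
2. *For every minimizer $\beta$ of $\widehat R$, at least $n/\kappa$ features, each seen $\Theta(\ln^2n)$ times, satisfy $(\beta_j-\beta_j^*)^2\ge\sigma^2ne^L$. Any composition containing one of them has at least this OOD loss.*

For $\kappa=\kappa_*\ln^4n$, the amplification is already superpolynomial, and it affects a $1/\mathrm{polylog}(n)$ fraction of all observed features. Item 1 reverses the conclusion that memorization is necessary: here a good predictor must keep its training loss above the minimum.

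### 3.2 Below the threshold

The next result shows that the threshold in Theorem 2 cannot be lowered by more than logarithmic factors.

**Theorem 3 (Test loss and OOD performance).** *Let $\kappa\le\kappa_*/\ln^{13}n$. For every distribution in $\mathfrak D(\kappa)$, with probability at least $0.99$, $R(\hat\beta)\lesssim1/\kappa_*$. Moreover, there is $\hat{\mathcal F}\subseteq\mathcal F$ with $|\hat{\mathcal F}|=(1-o(1))|\mathcal F|$ such that, for all $\widetilde{\mathcal F}\subseteq\hat{\mathcal F}$,*
$$R_{\widetilde{\mathcal F}}(\hat\beta)\lesssim\frac1{\kappa_*}+\sigma^2\sum_{j\in\widetilde{\mathcal F}}\frac{\ln d}{N_j}.$$

### 3.3 Uncorrelated features

The failure in Theorem 2 requires both noise and memorization.

**Theorem 4 (Weight decay and noiseless labels).** *For every distribution in $\mathfrak U$, with probability at least $0.99$, $R(\hat\beta_\lambda)\lesssim\ln^3n/\kappa_*$. If $\sigma=0$, the same bound holds for $\hat\beta$.*

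When both are present, we can determine the worst case over $\mathfrak U$ up to logarithms in the exponent.

**Theorem 5 (Worst case).** *For every distribution in $\mathfrak U$, $R(\hat\beta)\le\exp(O(K\ln n))$ with probability at least $0.99$. For some distribution in $\mathfrak U$, w.h.p. every minimizer of $\widehat R$ has test loss at least $\sigma^2\exp(\Omega(K/\ln^5n))$.*

## 4 Proof idea for the lower bound

A rare feature shares an example with at most about $\kappa/\kappa_*$ other rare features on average. When this number is small, rare features form small clusters. When it is large, we can arrange them in a long band.

Place $M=\tilde\Theta(K)$ features on a line, and let $W\approx M/L$. A few examples choose a random position on the line. Each feature appears occasionally at positions within $O(W)$ of its own, and more often in a second window shifted by $\Theta(W)$. After sorting by position, these examples form a matrix $Y$ with a weak band on the diagonal and a strong band below it.

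**Lemma 6 (Small singular values, informal of Lemma A.2).** *W.h.p., $Y$ has $\Omega(W)$ singular values that are nonzero and at most $e^{-5L}$.*

The proof compares three facts. The weak band gives rank $M-O(W)$. The strong band gives a minor of slightly smaller order and very large determinant. A minor of nearly full order must mostly use the weak band, so its determinant is much smaller. The $O(W)$ singular values between the two orders must account for the whole difference.

Both lower bounds come from one elimination procedure, which keeps a reserve of $W$ unused rows. Fluctuations in the sample counts are of order $\sqrt M$, so they fit inside the band when $W\gg\sqrt M$. This explains the range $L\le\tilde O(\sqrt K)$.

## 5 Conclusions

The guarantees of Zhou et al. extend to polynomially strong co-occurrence, up to the ratio $n^{1-1/\alpha}$. Beyond that ratio, no polynomial bound holds for a memorizing solution, even with the same marginals, signs and covariance.

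Our results are asymptotic, and we have not optimized constants or logarithms. They concern fitted solutions, and gradient descent may take a very long time to reach one. For independent signs, we leave open where the largest amplification lies between $\exp(\tilde\Omega(\sqrt K))$ and $\exp(\tilde O(K))$.

## A Proofs for the lower bound

### A.1 Proof overview

We first define the distribution. Note that $\ln n\le L\le\sqrt K/\ln^2n$. Let $M$ be the largest integer with $np_{2M}\ge\ln^2n$, so $M=\Theta(K/\ln^{2/\alpha}n)$. Put
$$J=\{M+1,\dots,2M\},\qquad W=\lceil M/L\rceil,\qquad G=220W,\qquad a=(\ln n)^{1.1}.$$
For $j\in[M]$, let $\nu_j=np_{M+j}\in[\ln^2n,\,2^\alpha\ln^2n]$. These choices give
$$n/\kappa\le W\le2M/L=o(M),\qquad W^2/M\ge\ln^2n.\tag{1}$$
Define the windows $A_j=\{u\in[M]:|u-j|\le8W\}$ and $B_j=A_{\min\{j+G,M\}}$. Each has between $8W$ and $17W$ elements. Set
$$q_{uj}=\frac{a}{|A_j|}\mathbf 1\{u\in A_j\}+\frac{\nu_j-a}{|B_j|}\mathbf 1\{u\in B_j\}.$$
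Then $\sum_uq_{uj}=\nu_j$ and $q_{uj}\le\nu_j/(8W)<1$.

Let $\mathcal H=\{j:p_j>1/2\}$, a set of size $O(1)$. To draw an input, choose each position $u\in[M]$ with probability $1/n$, and choose $u=0$ otherwise. Given $u$, activate features independently with the following probabilities, and give them uniform signs.

| Feature | $u\ge1$ | $u=0$ |
|---|---|---|
| $j\in\mathcal H$ | $p_j$ | $p_j$ |
| $M+j\in J$ | $q_{uj}$ | $0$ |
| any other $j$ | $0$ | $p_j/(1-M/n)$ |

Conditions (D1) and (D2) hold by construction. For each $u\ge1$, at most $G+17W$ of the $q_{uj}$ are nonzero. The conditional mean of $\|x\|_0$ is therefore $O(\ln^2n)$, and Chernoff's bound gives (D3). Two features of $J$ occur together with probability
$$\frac1n\sum_uq_{uj}q_{ul}\le\frac{\nu_j\nu_l}{8nW}\le\kappa\,p_{M+j}p_{M+l}.$$
For other pairs the ratio is at most $2$, so (D4) holds. Coupling coordinates on the event $u=0$ bounds the total variation distance to the independent model by $O(M\ln^2n/n)$.

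Sort the training examples with nonzero position so that $u_1\le\dots\le u_N$, breaking ties by index. Let $Y\in\mathbb R^{N\times M}$ be their restriction to $J$. We need two lemmas.

**Lemma A.1 (Large minors in a band).** *Let $Z$ be an $m\times m$ matrix with independent, symmetrically distributed entries in $\{0,\pm1\}$, where $m\ge7W$. Suppose $\mathbb P(Z_{ij}\ne0)\ge b/W$ whenever $|i-j|\le7W$, where $b\ge1024$. With probability at least $1-4me^{-b/256}$, some minor of order $r\ge m-7W$ has squared determinant at least $(b/10)^{2r/3}$.*

**Lemma A.2 (Small singular values).** *W.h.p., $Y$ has at least $4W$ singular values in $(0,\tau]$, where $\tau=e^{-5L}$.*

### A.2 Proof of main result

*Proof of Theorem 2.* By Chernoff's bound, w.h.p. every feature of $J$ is seen $\Theta(\ln^2n)$ times. Fix an $X$ satisfying this and Lemma A.2. Pad $Y$ with zero rows, so that it equals the columns of $X$ indexed by $J$.

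Take the span of the $4W$ left singular vectors given by Lemma A.2. Since $|\mathcal H|\le W$, it contains a subspace $U$ of dimension $3W$ orthogonal to the columns indexed by $\mathcal H$. Columns outside $J\cup\mathcal H$ are supported on examples with $u=0$, so they too are orthogonal to $U$. The orthogonal projection $P$ onto $U$ therefore satisfies
$$P(X\beta-y)=PY\Delta_J-P\xi,\qquad \|PY\|\le\tau.$$
The singular values are nonzero, so $U$ lies in the column space of $X$. Hence, for every $\beta$,
$$n\big(\widehat R(\beta)-\min\widehat R\big)\ge\|PY\Delta_J-P\xi\|^2.\tag{2}$$

**Item 1.** W.h.p., $\|P\xi\|^2\ge2\sigma^2W$. Suppose $R(\beta)<\sigma^2e^L$. Since $p_j\ge1/n$ on $J$,
$$\|PY\Delta_J\|^2\le\tau^2nR(\beta)\le\sigma^2ne^{-9L}=o(\sigma^2).$$
The right side of (2) then exceeds $\sigma^2W\ge\sigma^2n/\kappa$.

**Item 2.** By (2), every minimizer satisfies $PY\Delta_J=P\xi$. Suppose fewer than $W$ coordinates of $\Delta_J$ have square at least $\sigma^2ne^L$. Choose a set $E\subseteq J$ of size $W$ containing them. The distance from $P\xi$ to the subspace $PY\mathbb R^E$ is at most
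$$\tau\sigma\sqrt{Mne^L}\le\sigma n^{-3}.$$
For fixed $E$, this subspace has codimension at least $2W$ in $U$. The event thus requires $2W$ independent standard Gaussians to lie in $[-n^{-3},n^{-3}]$, which has probability at most $n^{-6W}$. A union bound over the at most $n^W$ sets $E$ finishes the proof. ∎

### A.3 Detailed proofs

*Proof of Lemma A.1.* We reveal columns from left to right. We maintain a set $\mathcal C$ of processed columns and a set $\mathcal I$ of used rows, with $Z_{\mathcal I,\mathcal C}$ invertible. For $i\notin\mathcal I$ and $j\notin\mathcal C$, define the reduced entry
$$\widetilde Z_{ij}=Z_{ij}-Z_{i,\mathcal C}Z_{\mathcal I,\mathcal C}^{-1}Z_{\mathcal I,j}.$$
By the Schur complement formula, adding rows and columns multiplies the absolute determinant by that of the corresponding submatrix of $\widetilde Z$.

When revealing column $j$, first condition on all earlier columns and on $Z_{\mathcal I,j}$. Its reduced entries are then $Z_{ij}+z_i$, with $z_i$ fixed and the $Z_{ij}$ still independent. If $|i-j|\le7W$, symmetry gives
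$$\mathbb P(|\widetilde Z_{ij}|\ge1)\ge b/(2W).\tag{3}$$

There are $T=\lfloor(m-W)/(6W)\rfloor$ rounds. Round $t$ processes the columns in $(6W(t-1),6Wt]$. Its *new* rows are those in $(6W(t-1)+W,6Wt+W]$. Its *old* rows are the $W$ new rows left unused by round $t-1$, or rows $1,\dots,W$ if $t=1$.

We have $|i-j|\le7W$ for every new row and every column of the round. The same holds for every old row and each of the first $2W$ columns.

**Phase 1: use the old rows.** Process the first $2W$ columns one at a time. Call an unused row eligible if its reduced entry has absolute value at least $1$. Use an eligible old row if there is one, and an eligible new row otherwise. The absolute determinant does not decrease.

At least $4W$ new rows are unused at each step. By (3), a step has no eligible row with probability at most $e^{-2b}$.

Fix an old row $i$, and reveal its entry last in each step. At most $W-1$ steps use another old row. So if $i$ survives the phase, there are at least $W$ steps in which no other old row is eligible, and $i$ is ineligible in all of them. By (3), this has probability at most $(1-b/(2W))^W\le e^{-b/2}$.

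Outside these failure events, the phase uses all $W$ old rows and exactly $W$ new rows.

**Phase 2: gain volume.** Keep $\mathcal I,\mathcal C$ fixed, and consider the reduced matrix on the remaining $5W$ new rows and $4W$ columns. Reveal its columns in order. The distance from one column to the span of its predecessors is $f(x)=\|\Pi(x+z)\|$. Here $x$ consists of the fresh entries, $z$ is fixed, and $\Pi$ is a fixed orthogonal projection of rank at least $W$. Thus
$$\mathbb Ef^2\ge(b/W)\,\mathrm{Tr}\,\Pi\ge b.$$
The function $f$ is convex and $1$-Lipschitz. Integrating Lemma D.1 gives $\mathbb E(f-\mathrm{med}f)^2\le64$, so $\mathrm{med}f\ge\sqrt b-8\ge\frac34\sqrt b$. The same lemma now gives $\mathbb P(f\le\sqrt b/2)\le4e^{-b/256}$.

If no distance is this small, the Gram determinant of the $4W$ columns is at least $(b/4)^{4W}$. By Cauchy–Binet, some $4W$ rows have squared determinant at least
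$$2^{-5W}(b/4)^{4W}\ge(b/10)^{4W}.$$
Use these rows, leaving $W$ for the next round.

The final minor has order $r=6WT\ge m-7W$ and squared determinant at least $(b/10)^{4WT}$. The total failure probability is at most $19WTe^{-b/256}\le4me^{-b/256}$. ∎

*Proof of Lemma A.2.* The number of examples with position in $[u]$ is $\mathrm{Bin}(n,u/n)$. By Bernstein's inequality and (1), w.h.p. it differs from $u$ by less than $W$ for every $u\le M$. Consequently,
$$|N-M|\le W,\qquad |u_i-i|\le W\quad\text{for all }i\le N.\tag{4}$$
Given the positions, the entries of $Y$ are independent and symmetric. Let $\gamma_1\ge\gamma_2\ge\cdots$ be its singular values.

**Step 1: the rank is nearly full.** If $|i-j|\le7W$, then $u_i\in A_j$ by (4). Apply Lemma A.1 to the first $M-W$ rows and columns, with $b=a/17$. W.h.p.,
$$\mathrm{rank}\,Y\ge M-8W.\tag{5}$$

**Step 2: a shifted minor is large.** Take rows $G+1,\dots,M-W$ and columns $1,\dots,M-W-G$. Here $|i-G-j|\le7W$ implies $u_i\in B_j$. Apply Lemma A.1 with $b=(\ln^2n)/34$. It gives a minor of order $r_1\in[M-G-8W,\,M-G-W]$. A minor of order $r_1$ is at most $\gamma_1\cdots\gamma_{r_1}$ in absolute value, so w.h.p.
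$$\prod_{t\le r_1}\gamma_t^2\ge(\ln n)^{(4/3-o(1))M}.\tag{6}$$

**Step 3: larger minors are much smaller.** For $j\le M-G$, the windows $A_j$ and $B_j$ are disjoint. Split column $j$ into a weak part, on rows with $u_i\in A_j$, and a strong part, on rows with $u_i\in B_j$.

Without conditioning on positions, the squared norm of a weak part is $\mathrm{Bin}(n,a/n)$, and that of a whole column is $\mathrm{Bin}(n,\nu_j/n)$. W.h.p. all of these are at most $2a$ and $2\nu_j$, respectively.

Let $r_2=M-12W$. Take any minor of order $r_2$, with rows $\mathcal I$ and columns $\mathcal C$. Expand it by multilinearity in the split columns, giving at most $2^M$ determinants.

Suppose one of them is nonzero and uses $h$ strong parts. It has a perfect matching of nonzero entries. By (4), each matched entry has $i-j\ge-9W$, and each strong one has $i-j\ge G-9W$. Summing over the matching gives
$$hG-9Wr_2\le\sum_{i\in\mathcal I}i-\sum_{j\in\mathcal C}j\le r_2(N-r_2)\le13Wr_2.$$
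Hence $h\le22WM/G=M/10$. Including the unsplit columns, at most $M/10+G$ columns of this term are not weak. By Hadamard's inequality, its square is at most
$$(\ln n)^{(1.1\cdot0.9+2\cdot0.1+o(1))M}.$$
The numbers of terms and of minors are both $2^{O(M)}$. By Cauchy–Binet, the sum of all squared minors of order $r_2$ is at least $\prod_{t\le r_2}\gamma_t^2$. Therefore
$$\prod_{t\le r_2}\gamma_t^2\le(\ln n)^{(1.19+o(1))M}.\tag{7}$$

**Step 4: compare.** We have $0<r_2-r_1\le220W$. Dividing (7) by (6) gives $\gamma_{r_2}^{2(r_2-r_1)}\le(\ln n)^{-M/10}$. By (1),
$$\gamma_{r_2}^2\le(\ln n)^{-L/4400}\le e^{-10L}$$
for large $n$. By (5), the next $4W$ singular values are nonzero. ∎

## B Proofs below the threshold

### B.1 Proof overview

Let $k$ be the largest index with $np_k\ge\lambda$. Put $p_{>k}=\sum_{j>k}p_j$ and $\mu=\lambda\kappa p_{>k}$. Since $p_{>k}=O(\lambda^{1-1/\alpha}/\kappa_*)$, the hypothesis of Theorem 3 gives
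$$p_{>k}=o(\ln^3n/\kappa_*),\qquad\kappa p_{>k}=o(\ln^{-10}n),\qquad\mu S^2=o(\ln^{-3}n).\tag{8}$$

In the lemmas below, every input with more than $S$ active features is replaced by $0$. This preserves (D2) and the upper bounds in (D4). By (D3), w.h.p. it leaves the sample unchanged.

Write $X=[H\ \ T]$, where $H$ contains the first $k$ columns. Call an example *mixed* if it contains at least two tail features, meaning features with index above $k$. Join two tail features if they share an example, and let $r_j$ be the number of mixed examples in the connected component of $j$.

**Lemma B.1 (Common features).** *Let $Q=I-TT^\dagger$. W.h.p., $H^\top QH\succeq\frac n4\Sigma_{\le k}$ and $H^\top H\preceq2n\Sigma_{\le k}$.*

**Lemma B.2 (Tail components).** *For $j>k$ and $r\ge1$, $\mathbb P(r_j\ge r)\le(e\mu S)^r$. Also, $((T^\top T)^\dagger)_{jj}\le(1+S)^{r_j}$.*

### B.2 Proof of main result

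*Proof of Theorem 3.* Work on the event that the sample is unchanged and Lemma B.1 holds. Eliminating the tail coordinates from the least squares problem gives
$$\Delta_{\le k}=(H^\top QH)^{-1}H^\top Q\xi,\qquad\Delta_{>k}=-(I-T^\dagger T)\beta^*_{>k}+T^\dagger(\xi-H\Delta_{\le k}).$$
Condition on $X$. Since $T^\dagger Q=0$, the Gaussians $T^\dagger\xi$ and $\Delta_{\le k}$ are independent. Lemma B.1 gives $\mathrm{Cov}(H\Delta_{\le k})\preceq8\sigma^2I$. Hence
$$\mathrm{Cov}(\Delta_{\le k})\preceq\frac{4\sigma^2}{n}\Sigma_{\le k}^{-1},\qquad\mathrm{Cov}(\Delta_{>k})\preceq9\sigma^2(T^\top T)^\dagger.$$

Let $\hat{\mathcal F}$ consist of $[k]$ and the observed tail features with $r_j=0$. For $j\in\hat{\mathcal F}$, the error $\Delta_j$ is a centered Gaussian of variance at most $9\sigma^2/N_j$. For $j\le k$, this uses $N_j\le2np_j$, which follows from Lemma B.1.

Unseen features have $\Delta_j^2\le1$. Also, $\mathbb E[1/(N_j+1)]\le\min\{1,1/(np_j)\}$. By Claim 1, the features in $\hat{\mathcal F}$ and the unseen features together contribute $O(1/\kappa_*)$ to the expected test loss on our event.

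If $r_j\ge1$, the component of $j$ has at most $r_jS$ features. The projection $I-T^\dagger T$ acts separately on components, so the squared bias of $\Delta_j$ is at most $r_jS$. Thus $\mathbb E_\xi\Delta_j^2\le10(1+S)^{r_j}$. By Lemma B.2 and (8), these features contribute at most
$$10\,p_{>k}\sum_{r\ge1}\big(e\mu S(1+S)\big)^r=o(1/\kappa_*).$$
Markov's inequality proves the test loss bound.

By (D4), the expected number of tail features with $r_j\ge1$ is at most $n\kappa p_{>k}^2=o(K)$. Markov's inequality and Claim 1 give the size of $\hat{\mathcal F}$. A Gaussian union bound shows that w.h.p. $\Delta_j^2\lesssim\sigma^2\ln d/N_j$ for all $j\in\hat{\mathcal F}$. The OOD bound follows. ∎

### B.3 Detailed proofs

*Proof of Lemma B.1.* The vector $z=\Sigma_{\le k}^{-1/2}x_{\le k}$ satisfies $\|z\|^2\le nS/\lambda$ and $\mathbb E[zz^\top]\preceq I$. By (D2), the matrix $\mathbb E[zz^\top\mathbf 1\{x_{>k}=0\}]$ is diagonal. By (D3) and (D4), its diagonal entries are at least $1-\kappa p_{>k}-d^{-3}/p_k\ge1/2$.

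Let $H_0$ consist of the rows of $H$ from examples with no tail feature. Lemma D.2 gives $H_0^\top H_0\succeq\frac n4\Sigma_{\le k}$ and $H^\top H\preceq2n\Sigma_{\le k}$, except with probability $2de^{-\lambda/(16S)}=o(1)$. Finally, $\|QHv\|=\min_w\|Hv-Tw\|\ge\|H_0v\|$ for every $v$. ∎

*Proof of Lemma B.2.* By (D4), an example is mixed and contains a given tail feature with probability at most $\mu/n$.

If $r_j\ge r$, then some $r$ mixed examples form a tree with an extra root $\{j\}$, in which each example shares a tail feature with its parent. There are $\binom nr(r+1)^{r-1}\le(en)^r$ such labeled trees. Revealing parents before children shows that each occurs with probability at most $(S\mu/n)^r$. This proves the first claim.

For a component with $r$ mixed examples, the block of $T^\top T$ is $\Gamma=D+\sum_{i=1}^rt_it_i^\top$. Here $D$ is diagonal with nonnegative integer entries, and $\|t_i\|^2\le S$. Replace each positive entry of $D$ by $1$ to get $\Gamma'\preceq\Gamma$, with the same kernel.

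The product of the nonzero eigenvalues of $\Gamma'$ is, up to sign, a nonzero coefficient of its integer characteristic polynomial. It is therefore at least $1$. Also, $\Gamma'\preceq I+\sum_it_it_i^\top$, a matrix whose eigenvalues are at least $1$ and whose determinant is at most $(1+S)^r$. So the product of any subset of the eigenvalues of $\Gamma'$ is at most $(1+S)^r$. Every nonzero eigenvalue of $\Gamma'$, and hence of $\Gamma$, is thus at least $(1+S)^{-r}$. ∎

## C Proofs for uncorrelated features

*Proof of Theorem 4.* Truncate as in Appendix B. The truncated second moment $\Sigma'$ satisfies $\|\Sigma-\Sigma'\|\le d^{-2}$. Split $\lambda I$ into $\lceil\lambda/S\rceil$ equal parts. Apply Lemma D.2 to these parts and the matrices $x_ix_i^\top$, each multiplied on both sides by $(n\Sigma'+\lambda I)^{-1/2}$. All summands have norm at most $S/\lambda$, and their expected sum is $I$. So w.h.p.
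$$\Gamma:=X^\top X+\lambda I\succeq\tfrac12(n\Sigma'+\lambda I)\succeq\tfrac n2\Sigma.$$
Both estimators vanish outside $\mathcal F$, so their test loss is at most
$$\sum_{j\notin\mathcal F}p_j+\frac2n\Delta_{\mathcal F}^\top\Gamma\Delta_{\mathcal F}.$$
For weight decay, $\Delta_{\mathcal F}=\Gamma^{-1}(X^\top\xi-\lambda\beta^*_{\mathcal F})$. The quadratic form then has mean at most $(\lambda+\sigma^2)|\mathcal F|$ over the noise. For the noiseless minimum-norm solution, $X\Delta_{\mathcal F}=0$ and $\|\Delta_{\mathcal F}\|^2\le|\mathcal F|$, so the form is at most $\lambda|\mathcal F|$. Claim 1 and Markov's inequality finish the proof. ∎

*Proof of Theorem 5.* **Upper bound.** The matrix $X^\top X$ has at most $|\mathcal F|$ nonzero eigenvalues. Each is at most $nd$, and their product is at least $1$. Hence $R(\hat\beta)\le2d+2(nd)^{|\mathcal F|}\|\xi\|^2$. Apply Claim 1 and the w.h.p. bound $\|\xi\|^2\le2n$.

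**Construction.** An example containing a feature seen only once can be fitted without constraining its other features. We use this to neutralize unwanted sign patterns.

Keep $M$ and $\mathcal H$ from Appendix A. Let $m=\lfloor K/\ln^5n\rfloor\le M$, and call $M+1,\dots,M+m$ the chain features. Denote their basis vectors by $e_1,\dots,e_m$, and put $e_0=e_{-1}=0$. Choose the chain part of an input from these disjoint possibilities:

- For each $u\in[m]$, with probability $(\ln^2n)/(3n)$, activate the chain features numbered $\{u-2,u-1,u\}\cap[m]$. Call this type $u$.
- For each chain feature, activate it alone with the probability needed to reach its prescribed frequency.
- Otherwise, activate no chain feature. Call the example *ordinary*.

Give the active features uniform signs. A type-$u$ example is *bare* if its chain part is $\pm(e_u-e_{u-1}-e_{u-2})$. All other non-ordinary examples are *masked*. Let $\pi$ and $\varepsilon$ be the probabilities of being masked and non-ordinary, so $\pi\le\varepsilon=O(m\ln^2n/n)$.

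Let $\mathcal P=\{j:np_j\le1/4\}$ and $\Lambda=\ln^2n/\sum_{j\in\mathcal P}p_j=\Theta(\kappa_*\ln^2n)$. Then $\pi\Lambda=o(1)$, and $\Lambda p_j=o(1)$ on $\mathcal P$. Activate the non-chain features independently, with uniform signs, as follows.

| Feature | Ordinary | Bare | Masked |
|---|---|---|---|
| $j\in\mathcal H$ | $p_j$ | $p_j$ | $p_j$ |
| $j\in\mathcal P$ | $(1-\pi\Lambda)p_j/(1-\varepsilon)$ | $0$ | $\Lambda p_j$ |
| any other $j$ | $p_j/(1-\varepsilon)$ | $0$ | $0$ |

Condition (D1) holds by construction, and Chernoff's bound gives (D3). The chain features have independent uniform signs given their support, and every other feature has a sign independent of everything else. So the covariance is $\Sigma$.

**Lower bound.** W.h.p., the following three facts hold.

1. Every type has a bare example, since the expected number of these is at least $(\ln^2n)/12$.
2. The row space of $X$ contains $\mathbb R^{\mathcal H}$. Indeed, each of the $O(1)$ sign vectors with support exactly $\mathcal H$ has probability $\Omega(1)$.
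3. Every masked example has a private feature, one that occurs in no other example.

To verify the third, condition on the chain parts and types of all examples. By Markov's inequality, w.h.p. at most $n/\Lambda$ are masked. Each $j\in\mathcal P$ then has expected count at most $3np_j\le3/4$. It is private to a given masked example with probability at least $\Lambda p_j/4$, independently over $j$. That example has no private feature with probability at most $e^{-(\ln^2n)/4}$, and a union bound applies.

By facts 1 and 2, the row space contains $e_1,\dots,e_m$. Write $e_m=X^\top w$ with $w$ in the column space of $X$. Every minimizer satisfies $\langle e_m,\Delta\rangle=\langle w,\xi\rangle$.

Let $v$ equal the Fibonacci number $F_u$ on chain feature $u$, where $F_1=F_2=1$. Choose its value on one private feature of each masked example so that $Xv$ vanishes on that example, and set the other coordinates to zero. Then $Xv$ is $\pm1$ on examples of type $1$ and zero elsewhere. Hence
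$$F_m=\langle w,Xv\rangle\le\sqrt n\,\|w\|.$$
With probability at least $1-1/n$, $|\langle w,\xi\rangle|\ge\sigma\|w\|/n$. Since $p_{M+m}\ge1/n$, the test loss is at least $\sigma^2F_m^2/n^4=\sigma^2\exp(\Omega(K/\ln^5n))$. ∎

## D Technical lemmas

*Proof of Claim 1.* Splitting the sum at $j=K$ gives $\sum_j\min\{1,np_j\}=O(K)$. This bounds both $\mathbb E|\mathcal F|$ and $n\sum_jp_j(1-p_j)^n$. The features with $np_j\le1/4$ have total frequency $\Theta(K/n)$, and each is unseen with probability at least $3/4$. This gives the lower bound on the unseen mass.

For a small constant $c$, each $j\le cK$ is unseen with probability at most $10^{-4}$. Apply Markov's inequality to the number of these that are unseen, and to $|\mathcal F|$. ∎

**Lemma D.1 (Talagrand, 1996).** *If $x$ has independent coordinates in $[-1,1]$ and $f$ is convex and $1$-Lipschitz in the Euclidean norm, then $\mathbb P(|f(x)-\mathrm{med}f|\ge t)\le4e^{-t^2/16}$ for all $t>0$.*

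**Lemma D.2 (Matrix Chernoff; Tropp, 2012).** *Let $Z$ be a sum of independent positive semidefinite matrices of dimension at most $d$ and norm at most $\rho$. If $\mathbb EZ\succeq\theta I$, then $Z\succeq\frac\theta2I$ with probability at least $1-de^{-\theta/(8\rho)}$. If $\mathbb EZ\preceq\theta I$, then $Z\preceq2\theta I$ with at least the same probability.*
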